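# A short proof of the mistake bound for learning with continuous experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of predicting binary labels from the advice of $m$ experts with predictions in $[-1,+1]$, one of which is known to suffer loss at most $k$. Mukherjee and Schapire proved that a master algorithm based on drifting games makes at most $\max\{q: 2^q\le m\binom{q+1}{\le k}\}$ mistakes. We give a short, self-contained proof. It compares the potential of the game with twice the tail of a binomial histogram, and its one estimate is that a convex function lies below its chord. The argument also yields the exact potentials at the integers, and shows that linearly interpolated binomial weights achieve the same bound. Piecewise convexity of the potentials, the hard step of the original proof, is needed only to compute the original weights, and we give a short proof of it as well.

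*Keywords:* On-line learning, expert advice, drifting game, binomial weights

## 1. Introduction

We study on-line prediction with experts who express degrees of confidence. In every round, each of $m$ experts announces a number in $[-1,+1]$, and a master algorithm takes a weighted vote to guess a binary label. The master is told in advance that some expert will accumulate loss at most $k$, and it tries to make few mistakes.

For experts restricted to $\{-1,+1\}$, the Binomial Weights (BW) algorithm of Cesa-Bianchi et al. [2] makes at most $\max\{q:2^q\le m\binom{q}{\le k}\}$ mistakes. Mukherjee and Schapire [6] showed that continuous experts can be handled at the price of replacing $\binom{q}{\le k}$ by $\binom{q+1}{\le k}$. Their proof computes the minimax potentials of a *drifting game* [7]. It rests on a long analytic argument that these potentials are convex between consecutive integers.

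In this paper, we prove the same bound for the same algorithm without studying the shape of the potentials. The model is recalled in Section 2, and the algorithm and theorems in Section 3. The main argument is in Section 4. We add a uniform variable on $[-1,+1]$ to a simple random walk and take twice the tail probability of the sum. This function is at least $1$ on $(-\infty,0]$, so it bounds the potential there trivially. It is also convex on $[-1,\infty)$, which contains every point one step away from a positive position. A one-line induction then bounds the potential everywhere.

In Section 5 we show that the weights of [6] can be computed efficiently. Altogether we reprove Theorems 3, 4 and 5 of [6], using no result of that paper. Its lower bounds are separate results, which we do not revisit.

**Other related work.** The reduction to a drifting game and the summation of potentials are due to Schapire [7]. Luo and Schapire [5] replace the 0–1 loss by convex surrogates, and we use their chord argument and their central-difference weights. Their surrogates are convex on the whole line and do not give the exact bound. Wang and Kohn [8] analyze the same game asymptotically, using twice a Gaussian tail truncated at $1$. The closest arguments come from the literature on martingales, and are discussed in Section 2.1.

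## 2. Expert learning model

Fix integers $m\ge1$ and $k\ge0$. A round of the game has the following steps.

- The master picks real weights $w_1,\dots,w_m$.
- An adversary picks the experts' predictions $x_1,\dots,x_m\in[-1,+1]$.
- The master predicts $\hat y=\operatorname{sign}(\sum_i w_ix_i)$, where $\operatorname{sign}(0)=0$.
- The adversary reveals $y\in\{-1,+1\}$. Expert $i$ loses $\frac12|y-x_i|$, and the master makes a mistake if $\hat y\ne y$.

The adversary must keep the total loss of at least one expert at most $k$. Writing $z_i=-yx_i\in[-1,+1]$, the loss of expert $i$ in a round is $(1+z_i)/2$, and every mistake satisfies

$$\sum_i w_iz_i\ge0. \tag{1}$$

Our masters are *conservative*: they change state only after a mistake. We let $\ell_i$ denote the loss of expert $i$ over the rounds in which the master has erred so far. Losses are non-negative, so at all times some $\ell_i$ is at most $k$.

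We write $\binom{n}{\le k}=\sum_{j\le k}\binom nj$, with $\binom nj=0$ unless $0\le j\le n$.

### 2.1. The martingale bounds

The potential defined below is also the largest possible tail probability of a martingale with increments in $[-1,+1]$, although we will not use this. Bentkus [1] found that probability at integer levels by an induction based on linear interpolation (we follow the account of his work in [3]). Dzindzalieta [3] found it at all real levels and proved it piecewise convex. Kato [4] treated the two-sided problem, again by interpolation. On the non-negative half-line our comparison function is this same interpolant, so the idea of interpolating is not ours.

Our argument differs in two ways, which are easiest to see against [4]. First, the interpolant there is held at $1$ beyond the threshold. This creates a concave corner, and points within one step of it need a different chord and a further inequality. The corner needs separate treatment in [8] too. We let the function rise above $1$. It then stays convex for one more unit, and this case disappears.

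Second, we define the function as the tail of an explicit random variable. Its convexity, its recurrence and its values can all be read from that definition, with no auxiliary induction.

## 3. Choosing weights

We describe the drifting game and the master algorithm of [6], and then state the results.

### 3.1. Drifting games

The game lasts $T$ rounds. Each expert is represented by a *sheep* on the real line, starting at $T-2k$. In each round a *shepherd* announces weights $w_i$, and the sheep move by amounts $z_i\in[-1,+1]$ subject to (1). The shepherd is charged for each sheep that ends in $(-\infty,0]$. The potential of a sheep at $s$ with $n$ rounds remaining is defined by

$$\psi_0(s)=\mathbf 1(s\le0),\qquad \psi_{n+1}(s)=\min_{w\in\mathbb R}\ \sup_{|z|\le1}\big(\psi_n(s+z)+wz\big). \tag{2}$$

Taking $z=0$ gives $\psi_{n+1}\ge\psi_n$, and taking $w=0$ gives $\psi_{n+1}\le\sup\psi_n$. Hence

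$$0\le\psi_n\le1,\qquad \psi_n(s)=1\ \text{ for } s\le0. \tag{3}$$

The minimum in (2) is attained, because the supremum is continuous in $w$ and at least $|w|$. The *OS strategy* of [7] gives each sheep any weight attaining it.

We have moved the origin and counted time backwards. In the notation of [6], $\psi_n(s)=\phi_{T-n}(s+2k-T)$.

### 3.2. Drifting games for continuous experts

Define

$$T_0=\max\left\{q\in\mathbb N:\ q\le\lg m+\lg\binom{q+1}{\le k}\right\}. \tag{4}$$

This set contains $0$ and is finite. The master plays one round of the drifting game for each of its mistakes.

> **Algorithm 1** (Master algorithm of [6])
>
> Set $T\leftarrow T_0+1$, and $s_i\leftarrow T-2k$ for every $i$.
>
> For stages $n=T-1,T-2,\dots,0$:
>
> 1. Choose each $w_i$ to minimize $\sup_{|z|\le1}(\psi_n(s_i+z)+w_iz)$.
> 2. Predict with these weights until a mistake occurs.
> 3. Set $s_i\leftarrow s_i+z_i$, where $z_i=-yx_i$ in the round of that mistake.

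The main theorem says that the last stage never produces a mistake.

**Theorem 1** (*Learning with continuous experts* [6, Theorem 3]). *Algorithm 1 makes at most $T_0$ mistakes.*

To bound the potentials, let $\varepsilon_1,\varepsilon_2,\dots$ be uniform on $\{-1,+1\}$ and let $U$ be uniform on $[-1,+1]$, all independent. Put

$$X_n=U+\varepsilon_1+\dots+\varepsilon_n,\qquad G_n(s)=2\Pr[X_n\ge s].$$

**Theorem 2** (*Value of the potentials*). *For every $n\ge0$ and real $s$ we have $\psi_n(s)\le G_n(s)$. For integers $s\ge0$,*

$$\psi_n(s)=G_n(s)=1-2^{-n}\sum_{i=0}^{s-1}\binom{n}{\lceil (n+i)/2\rceil}. \tag{5}$$

*Moreover, for every integer $T\ge0$,*

$$\psi_T(T-2k)\le G_T(T-2k)=2^{-T}\binom{T+1}{\le k}, \tag{6}$$

*with equality when $T\ge2k$.*

**Theorem 3** (*Computing the OS strategy*). *Each $\psi_n$ is convex on $[j,j+1]$ for every integer $j$. Each weight in Algorithm 1 can be computed with $O(T^2)$ arithmetic operations.*

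Together with (3), these two statements give Theorems 4 and 5 of [6]. We prove them in Sections 4 and 5. Only (6) is needed for the mistake bound.

**Proof of Theorem 1.** Suppose there are $T$ mistakes. By (1) and the choice of weights, the mistake in stage $n$ satisfies

$$\sum_i\psi_n(s_i+z_i)\le\sum_i\big(\psi_n(s_i+z_i)+w_iz_i\big)\le\sum_i\psi_{n+1}(s_i).$$

The $T$ moves of sheep $i$ add up to $2\ell_i-T$, so it ends at $2(\ell_i-k)$. For some $i$ this is at most $0$. Chaining the inequalities and applying (6) gives

$$1\le\sum_i\psi_0\big(2(\ell_i-k)\big)\le m\,\psi_T(T-2k)\le m\,2^{-T}\binom{T+1}{\le k}.$$

The right side is less than $1$ because $T>T_0$, a contradiction. □

## 4. Analysis of drifting games for continuous experts

Since $X_n$ is symmetric and has no atoms,

$$G_n(0)=1,\qquad G_n(s)\ge1\ \text{ for } s\le0. \tag{7}$$

Conditioning on $\varepsilon_{n+1}$ gives

$$G_{n+1}(s)=\tfrac12\big(G_n(s-1)+G_n(s+1)\big). \tag{8}$$

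The next lemma is the only estimate we need.

**Lemma 1.** *Let $W_n(s)=\frac12\big(G_n(s-1)-G_n(s+1)\big)$. For $s\ge0$ and $|z|\le1$,*

$$G_n(s+z)+W_n(s)\,z\le G_{n+1}(s).$$

**Proof.** If exactly $h$ of the $n$ signs equal $+1$, then $X_n$ is uniform on $[2h-n-1,\,2h-n+1]$. So for every integer $i$, the density of $X_n$ on $(i,i+1)$ is

$$2^{-n-1}\binom{n}{\lceil (n+i)/2\rceil}. \tag{9}$$

For $i\ge-1$ the lower index is at least $\lfloor n/2\rfloor$, and from there on the binomial coefficients do not increase. Thus the density is non-increasing on $(-1,\infty)$, which makes $G_n$ convex on $[-1,\infty)$. This half-line contains $[s-1,s+1]$, so by (8),

$$G_n(s+z)\le\frac{1-z}2\,G_n(s-1)+\frac{1+z}2\,G_n(s+1)=G_{n+1}(s)-W_n(s)\,z.\qquad\square$$

**Proof of Theorem 2.** We show $\psi_n\le G_n$ by induction on $n$. At points $s\le0$ this holds by (3) and (7). At points $s>0$ we have $\psi_0(s)=0\le G_0(s)$, and choosing $w=W_n(s)$ in (2) gives

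$$\psi_{n+1}(s)\le\sup_{|z|\le1}\big(G_n(s+z)+W_n(s)\,z\big)\le G_{n+1}(s).$$

To evaluate $G_T(T-2k)$, suppose exactly $j$ of the $T$ signs equal $-1$. Then $X_T\ge T-2k$ has probability $1$ if $j<k$, probability $\frac12$ if $j=k$, and probability $0$ if $j>k$. By Pascal's rule,

$$2^T\,G_T(T-2k)=\binom{T}{\le k}+\binom{T}{\le k-1}=\binom{T+1}{\le k}.$$

This proves (6), and with it Theorem 1.

Equality at the non-negative integers also follows by induction. Both functions equal $1$ at $s=0$, and $\psi_0(s)=G_0(s)=0$ for $s\ge1$. For an integer $s\ge1$, averaging the choices $z=\pm1$ in (2) gives

$$\psi_{n+1}(s)\ge\tfrac12\big(\psi_n(s-1)+\psi_n(s+1)\big)=G_{n+1}(s),$$

by the inductive hypothesis and (8). Finally, $G_n(s)=1-2\Pr[0<X_n<s]$ for $s\ge0$, and summing (9) gives (5). □

Lemma 1 also lets the master do without the minimax potentials. Let $b_n:\mathbb R\to\mathbb R$ equal $\binom nj$ at each integer $j$ and be linear between consecutive integers.

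**Corollary 1** (*Interpolated binomial weights*). *Theorem 1 remains true if step 1 of Algorithm 1 is replaced by $w_i\leftarrow b_n(k-\ell_i-\frac12)$.*

**Proof.** Conditioning on the number $j$ of negative signs,

$$W_n(s)=\Pr\big[|X_n-s|\le1\big]=2^{-n}\sum_j\binom nj\max\Big\{0,\,1-\Big|j-\frac{n-s}2\Big|\Big\}=2^{-n}\,b_n\Big(\frac{n-s}{2}\Big).$$

Stage $n$ follows $T-1-n$ mistakes, so in that stage $s_i=n+1-2(k-\ell_i)$. The stated weights are therefore $2^nW_n(s_i)$.

Suppose $\sum_iG_{n+1}(s_i)<1$ when stage $n$ begins. This holds for $n=T-1$ by (4) and (6). Then (7) forces every $s_i$ to be positive, so Lemma 1 applies to every sheep. Summing it and using (1) shows that $\sum_iG_n(s_i+z_i)<1$ after the mistake. After $T$ mistakes we would thus have $\sum_iG_0(2(\ell_i-k))<1$. By (7), every $\ell_i$ would exceed $k$, which is impossible. □

These weights come from a single row of Pascal's triangle, so all $m$ of them take $O(m+T)$ arithmetic operations per stage.

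## 5. Proof of Theorem 3

This section concerns only the computation of the OS weights. As in [6], we write the potential as the highest of four chords and combine the two troublesome chords with the one that joins consecutive integers. The new step is to subtract that last chord. The local convexity analysis of [6] can then be replaced by the following fact.

**Lemma 2.** *If $g:[0,1]\to[0,\infty)$ is convex and $g(0)=0$, then $h(x)=xg(x)/(1+x)$ is convex on $[0,1]$.*

**Proof.** Fix $a\in(0,1)$, and let $\alpha x-\beta$ be a supporting line of $g$ at $a$. From $g(0)=0$ we get $\beta\ge0$, and then $g(a)\ge0$ gives $\alpha\ge0$. On $[0,1]$,

$$h(x)\ge\frac{x(\alpha x-\beta)}{1+x}=\alpha x-(\alpha+\beta)\frac{x}{1+x},$$

with equality at $a$. The right side is convex. A function that is touched from below by a convex function at every interior point is itself convex. □

**Proof of Theorem 3.** The function $\psi_0$ is convex on every $[j,j+1]$. Assume the same of $f=\psi_n$, and let $s\in[j,j+1]$.

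By (2), $\psi_{n+1}(s)$ is the least height at $s$ of a line lying on or above $f$ throughout $[s-1,s+1]$. The OS weights are the negated slopes of the optimal lines. Since $f$ is convex between consecutive points of

$$s-1\le j<j+1\le s+1,$$

a line only has to clear the four corresponding points of the graph of $f$. Hence the upper edge of their convex hull over $[j,j+1]$ lies on an optimal line. That edge joins one of the first two points to one of the last two, and all such chords lie in the hull. Therefore

$$\psi_{n+1}(s)=\max_{p\in\{s-1,\,j\},\ q\in\{j+1,\,s+1\}}\frac{(q-s)f(p)+(s-p)f(q)}{q-p}. \tag{10}$$

We claim that the right side is convex in $s\in[j,j+1]$. Translate so that $j=0$. Subtracting an affine function from $f$ subtracts the same function from the right side, so we may assume $f(0)=f(1)=0$. The right side then equals

$$\max\left\{\frac{f(s-1)+f(s+1)}2,\ \ \frac{s\,f^+(s+1)}{1+s},\ \ \frac{(1-s)\,f^+(s-1)}{2-s}\right\},$$

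where $f^+=\max\{f,0\}$ accounts for the zero chord from $0$ to $1$. The first entry is convex by hypothesis. The second is convex by Lemma 2 with $g(x)=f^+(1+x)$ and $x=s$. The third is convex by Lemma 2 with $g(x)=f^+(-x)$ and $x=1-s$. Their maximum is convex, which completes the induction.

To find the weight of a sheep at $s$ in stage $n$, use (10) to tabulate $\psi_r$, for $r=0,1,\dots,n$, at the points of $\mathbb Z\cup(s+\mathbb Z)$ within distance $n+1-r$ of $s$. The table has $O(T^2)$ entries, each computed from at most four entries of the preceding row. The last row contains the four values of $f$ used above, and the weight is minus the slope of the hull edge that they determine. □

## 6. Conclusion

We have derived the mistake bound for continuous experts from the symmetry and unimodality of the binomial coefficients. The proof also explains why continuous experts cost so little. While the total potential is below $1$, every sheep stays where the comparison function is convex, and there a fractional prediction does no more harm than a mixture of the two binary ones. It would be interesting to find an equally short proof of the tight lower bound in [6].
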